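# Following Adam through Sign Changes in Zero-Sum Games: An ODE Approach Uniform in ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Ou and Wang (2026) derived an ordinary differential equation (ODE) that approximates Adam Descent-Ascent (Adam-DA) with local error $O(h^3)$ in the step size $h$, for a fixed stability parameter $\epsilon>0$. In practice $\epsilon$ is often smaller than $h^2$. We show that their ODE is not valid uniformly in $\epsilon$: one sign change of a partial derivative can cause an error of order one. We then construct a resummed ODE with one small jump at each sign change. Along trajectories with transversal sign changes, and away from the jump times, its global error is $O(h^2\log(1/h))$ uniformly in $\epsilon$, including $\epsilon=0$. For bilinear games we compute the jumps in closed form and prove an asymptotic law for implicit gradient regularization.

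## 1 Introduction

Adam (Kingma & Ba, 2015) is a standard optimizer for zero-sum problems such as GAN training. To study it, Feng, Ou and Wang (2026) introduced the ODE *Continuous Adam-DA*. Their Theorem 3.1 states that this ODE has local error $O(h^3)$ after a logarithmic number of initial steps.

The constant in that theorem depends on $\epsilon$. The underlying expansion is in powers of $h/\sqrt{g^2+\epsilon}$, where $g$ is a partial derivative of the objective, so near $g=0$ it needs $\epsilon\gg h^2$. Game dynamics rotate, and partial derivatives therefore keep passing through zero. Moreover, the step size $h=2\cdot10^{-4}$ and default $\epsilon=10^{-8}$ quoted in that paper satisfy $\epsilon<h^2$. This raises a question:

*Is there a second-order continuous-time model of Adam-DA that remains valid through sign changes, however small $\epsilon$ is?*

We give such a model, up to a logarithm, for transversal sign changes. We evaluate Adam's update exactly on linear gradient histories instead of expanding it in $h$. What remains at a sign change is a one-dimensional problem, whose net effect is a jump.

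### 1.1 Summary of Contributions and Limitations

**Contributions on the Continuous-Time Model:** Theorem 3.3 gives a global error bound, valid from the first iterate, with constants independent of $\epsilon\in[0,1]$. It covers all $\beta\in(-1,1)$ and $\rho\in(0,1)$. For $0\le\beta\le\rho$, its hypothesis says only that the limiting sign flow crosses its switching surfaces transversally and one at a time. This holds for generic bilinear games and almost every initial point (Proposition 4.1).

**Contributions on Implicit Gradient Regularization:** For bilinear games we determine the leading change in the $\ell_1$ gradient norm (Corollary 4.2). This proves, for these games, the dependence on $\beta$ and $\rho$ that Feng, Ou and Wang proposed as a thesis. It also shows that their ODE has no error bound that tends to zero uniformly in $\epsilon$ (Corollary 4.3).

**Limitations.** Gradients are exact and the horizon is finite. The constants depend on the number, spacing and transversality of the crossings. Sliding along a switching surface and simultaneous crossings are not covered. We do not claim that the logarithm is optimal, nor the margin required outside $0\le\beta\le\rho$.

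### 1.2 Related Works

**ODEs for Adam.** Ma, Wu and E (2022) obtained a smoothed sign flow as $h\to0$ with $\epsilon$ fixed. Cattaneo, Klusowski and Shigida (2024) found the next correction by backward error analysis (Hairer et al., 2006). Cattaneo and Shigida (2025) proved global $O(h^2)$ bounds for general methods with fading memory. For Adam, these bounds depend on a positive lower bound for the denominator. Regis and Chewi (2026) model the different, oscillatory regime at the edge of stability.

**Implicit Gradient Regularization.** Barrett and Dherin (2021) identified this effect for gradient descent. Rosca et al. (2021) and Feng et al. (2025) treated gradient descent-ascent and heavy-ball momentum in games. The closest work to ours is Feng, Ou and Wang (2026).

**Discontinuous Dynamics.** The distinction between crossing and sliding is classical (Filippov, 1988). Hirani, Wan and Wojtalewicz (2021) design integrators for transversal crossings, whereas we keep the algorithm and design the model. Our proof uses a boundary-layer corrector, as in matched asymptotics. Its passage estimate adapts the bound of Xie and Li (2024) on Adam's average update.

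## 2 Preliminaries

**Notations.** Scalar functions act on vectors componentwise, $e_i$ is a coordinate vector, and $\|v\|_{1,\epsilon}=\sum_j\sqrt{v_j^2+\epsilon}$. Positive constants $c,C$, and those implied by $O(\cdot)$, are independent of $h$, $\epsilon$ and the iteration. Put
$$\delta=\sqrt{h^2+\epsilon},\quad B=\frac{1+\beta}{2(1-\beta)},\quad R=\frac{1+\rho}{2(1-\rho)},\quad S=\frac{\sqrt\rho}{1-\rho},\quad \mathcal K=2(B-R).$$

**Adam in Zero-Sum Games.** Consider $\min_x\max_y f(x,y)$ with $f\in C^4$. Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Fix $\beta\in(-1,1)$ and $\rho\in(0,1)$. Starting from $m_0=v_0=0$, Adam-DA is
$$m_{n+1}=\beta m_n+(1-\beta)F(z_n),\qquad v_{n+1}=\rho v_n+(1-\rho)F(z_n)^2,$$
$$z_{n+1}=z_n-h\,\frac{m_{n+1}/(1-\beta^{n+1})}{\sqrt{v_{n+1}/(1-\rho^{n+1})+\epsilon}}.$$

A *history* is a real sequence $G=(G_k)_{k\ge0}$, where $G_k$ represents a gradient coordinate $k$ steps ago. Adam's response to it is
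$$\mathcal A(G)=\frac{m(G)}{s(G)},\qquad m(G)=(1-\beta)\sum_k\beta^kG_k,\qquad s(G)=\Big((1-\rho)\sum_k\rho^kG_k^2+\epsilon\Big)^{1/2}.$$

**Earlier Models.** Let $\sigma_\epsilon(g)=g/\sqrt{g^2+\epsilon}$. In this notation, Continuous Adam-DA is
$$\dot z=-\sigma_\epsilon(F)-hM(F)\cdot\big(DF\,\sigma_\epsilon(F)\big),\qquad M(g)=\frac{B-R}{(g^2+\epsilon)^{1/2}}+\frac{R\epsilon}{(g^2+\epsilon)^{3/2}},\tag{1}$$
with a componentwise product. Dropping the term in $h$ gives *SignGDA-flow*.

## 3 Continuous-Time Model

### 3.1 The ODE and Its Jumps

Define
$$\Psi_\lambda(g,p)=\frac{g-hBp}{\sqrt{(g-hRp)^2+h^2(S^2p^2+\lambda)+\epsilon}},\qquad \sigma(g)=\frac g{\sqrt{g^2+\delta^2}}.$$
Under the weights in $m$, the variable $k+\frac12$ has mean $B$. Under those in $s$, it has mean $R$ and variance $S^2$. Hence
$$\mathcal A(G)=\Psi_0(g,p)\quad\text{when}\quad G_k=g-(k+\tfrac12)hp.\tag{2}$$
Our ODE is
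$$\dot z=-V(z),\qquad V_j=\Psi_\lambda(F_j,p_j),\qquad p=-DF\,\sigma(F),\tag{3}$$
with a constant $\lambda\ge0$ chosen below. For fixed $\epsilon>0$, Taylor expansion shows that the fields in (1) and (3) differ by $O(h^2)$. The term $h^2S^2p^2$, which this expansion discards, regularizes a sign change even when $\epsilon=0$.

Let $D=\sum_{k\ge1}|\rho^k-\beta^k|$ and
$$\Lambda=\frac{1-\beta}{1-|\beta|}\ \text{ if }|\beta|\le\rho,\qquad \Lambda=2\sqrt{1+9D^2/S^2}\ \text{ otherwise}.$$

**Assumption 3.1.** There are a continuous piecewise affine curve $\bar z$ on $[0,T]$ with $\bar z(0)=z_0$, and times $0<\tau_1<\dots<\tau_N<T$, with the following properties. At all other times, no coordinate of $F(\bar z)$ vanishes and $\dot{\bar z}=-\operatorname{sign}F(\bar z)$. At $\bar z(\tau_k)$ exactly one coordinate $F_i$ vanishes, and
$$a^{(k)}=-\sum_{j\ne i}\partial_jF_i\operatorname{sign}F_j,\qquad b^{(k)}=\partial_iF_i$$
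satisfy $|a^{(k)}|>\Lambda|b^{(k)}|$.

On the two sides of the surface, $F_i$ changes at the rates $a^{(k)}\mp b^{(k)}$. Thus for $0\le\beta\le\rho$, where $\Lambda=1$, the inequality is exactly transversal crossing.

Call a pair $(a,b)$ *admissible* if
$$|a|>\Lambda|b|\quad\text{and}\quad a^2>b^2\Big(1+\frac{(R-B)^2P^2}{S^2P^2+\lambda}\Big),\qquad P=|a|+|b|.\tag{4}$$
Fix $\lambda$ so that every $(a^{(k)},b^{(k)})$ is admissible. Every sufficiently large $\lambda$ works. So does $\lambda=0$ when all ratios $|b^{(k)}/a^{(k)}|$ are small enough.

For a coordinate $i$, set $a_i=-\sum_{j\ne i}\partial_jF_i\,\sigma(F_j)$ and $b_i=\partial_iF_i$. Then
$$V_i=\Theta(F_i;a_i,b_i),\qquad \Theta(g;a,b):=\Psi_\lambda\big(g,a-b\sigma(g)\big).$$
Freeze these coefficients at a crossing time $\tau$, and put $t_n=nh-\tau$. The ODE and the algorithm become the scalar problems
$$\dot\zeta^\kappa=-\Theta(at+b\zeta^\kappa;a,b),\qquad \zeta^\kappa(0)=\kappa,\tag{5}$$
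$$\zeta_{n+1}=\zeta_n-h\mathcal A(g_n,g_{n-1},\dots),\qquad g_n=at_n+b\zeta_n,\quad n\in\mathbb Z.\tag{6}$$

**Proposition 3.2.** Let $(a,b)$ be admissible, $h>0$ and $\epsilon\ge0$. Then (6) has a unique solution with $\zeta_n-\zeta^0(t_n)\to0$ as $n\to-\infty$. There is a unique $J$ with $\zeta_n-\zeta^J(t_n)\to0$ as $n\to+\infty$. Moreover $|J|\le Ch^2/\delta$, uniformly in $\tau$ and on compact sets of admissible pairs.

By scaling, for fixed $\beta,\rho,\lambda$, the ratio $J/h$ depends only on $a$, $b$, $\epsilon/h^2$ and the phase $\tau/h\bmod1$.

The *hybrid solution* $z(t)$ starts at $z_0$ and follows (3). When some $F_i$ vanishes at a time $\tau$, the solution jumps by $Je_i$, with $J$ computed from $(a_i,b_i)$ at that point. Zeros within time $\sqrt h$ after a jump are ignored, so that a crossing is counted once. We write $z^\circ(t)$ for the solution without jumps.

### 3.2 Error Bound

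**Theorem 3.3.** Under Assumption 3.1 there are $C,\delta_0>0$, depending only on $f,z_0,T,\beta,\rho,\lambda$, such that the following hold for all $h>0$ and $\epsilon\ge0$ with $\delta\le\delta_0$.

1. The hybrid solution has exactly $N$ jumps in $[0,T]$. Let $\Delta_n$ be the distance from $nh$ to the jump times. For every $0\le n\le T/h$, the iterate $z_n$ is well defined and
$$|z_n-z(nh)|\le Ch^2\Big(\log\frac1\delta+\frac1{\delta+\Delta_n}\Big).$$
2. If $J_1,\dots,J_N$ are the jumps, then $\sup_{t\le T}|z^\circ(t)-z(t)|\le C\sum_k|J_k|$. In particular, $|z_n-z^\circ(nh)|\le Ch^2/\delta\le Ch$.

In addition, for any $\epsilon_0>0$ and without Assumption 3.1, we have $|z_n-z^\circ(nh)|\le C(\epsilon_0)h^2$ for $\epsilon\in[\epsilon_0,1]$, $nh\le T$ and all small $h$.

**Remark 3.4.** Taking $\epsilon_0=\delta_0^2/2$ covers all $\epsilon\in[0,1]$. The last assertion is the fixed-$\epsilon$ regime of Feng, Ou and Wang, and is essentially known from Cattaneo and Shigida (2025). The new assertions are 1 and 2. The proof uses only $F\in C^3$, so it also applies to minimization and to general-sum games.

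When $b=0$, as in bilinear games, the jump is explicit.

**Proposition 3.5.** Let $b=\lambda=0$, $\nu=\sqrt{S^2+\epsilon/(ah)^2}$ and $\theta=\tau/h+R-\frac12$. Then
$$J=4h\operatorname{sign}(a)\sum_{m\ge1}\Big[\nu K_1(2\pi m\nu)\sin(2\pi m\theta)+(B-R)K_0(2\pi m\nu)\cos(2\pi m\theta)\Big],$$
where $K_0,K_1$ are the modified Bessel functions.

These jumps are exponentially small in $S$. For example, $|J|<10^{-24}h$ when $\rho=0.9$ and $|\beta|\le0.9$. The proofs for this section are in Appendix A.

## 4 Implicit Gradient Regularization

Let $f=x^\top Ay$ and $\lambda=0$. Assumption 3.1 is then typical.

**Proposition 4.1.** Suppose that no two rows and no two columns of $A$ are proportional, and that no signed sum of all the entries of a row or column vanishes. Then, for almost every $z_0$, Assumption 3.1 holds for all $T$ outside a locally finite set.

Feng, Ou and Wang argued heuristically that smaller $\beta$ and larger $\rho$ lower the $\ell_1$ gradient norm. Theorem 3.3 gives the size of this effect.

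**Corollary 4.2.** Under Assumption 3.1, for $\delta\le\delta_0$ and $n=\lfloor T/h\rfloor$,
$$\|F(z_n)\|_{1,\epsilon}-\|F(z_0)\|_{1,\epsilon}=\mathcal K\,h\log\frac1\delta\,\sum_{k=1}^N|a^{(k)}|+O(h).$$

The coefficient $\mathcal K$ increases in $\beta$ and decreases in $\rho$. The logarithm is cut off at $\delta$. Equation (1) cuts it off at $\sqrt\epsilon$ instead, with the following consequence.

**Corollary 4.3.** Let $f=xy$, $z_0=(2,-1)$, $T=2$ and $\beta\ne\rho$. There are $c,C>0$ such that, for small $h$ and $e^{-c/h}\le\epsilon\le h^2$, the $\ell_1$ error at step $\lfloor T/h\rfloor$ is at least

- $|\mathcal K|h\log(\delta/\sqrt\epsilon)-Ch$ for Continuous Adam-DA;
- $|\mathcal K|h\log(1/\delta)-Ch$ for SignGDA-flow.

Thus (1) has error $\Omega(h\log(1/h))$ at $\epsilon=h^4$, and $\Omega(1)$ at $\epsilon=e^{-c/h}$. At the same step the hybrid solution has error $O(h^2\log(1/h))$. The proofs are in Appendix B.

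## 5 Conclusions

Adam-DA has a continuous-time description of second order, up to a logarithm, through transversal sign changes and for arbitrarily small $\epsilon$. The description requires keeping the variance of the recent gradients in the denominator and adding a phase-dependent jump. A corresponding theory for sliding trajectories is left open.

## A Additional Materials for Section 3

The proof of Theorem 3.3 has three steps.

- **Step 1.** At time $t$ from a crossing, the response to a constant change of history is only $O(\delta/(|t|+\delta)^2)$. This has bounded integral, which gives stability uniformly in $\epsilon$.
- **Step 2.** We compare the scalar problems (5) and (6).
- **Step 3.** We add their difference to the ODE solution. The resulting one-step defect is $O(h^3/(|t|+\delta))$, which sums to $O(h^2\log(1/\delta))$.

### A.1 Basic Estimates

Let $q=\max(|\beta|,\sqrt\rho)$ and
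$$[H]=\sum_{k\ge1}q^k|H_k-H_{k-1}|,\qquad \|H\|=|H_0|+[H].$$
This norm is equivalent to $\sum_kq^k|H_k|$. A history is *slow* if its increments are $O(h)$.

**Lemma A.1.** The function $s$ is Lipschitz in $\|\cdot\|$. A slow history satisfies $s\ge|G_0|-Ch$. If it is also monotone with increments of modulus at least $ch$, then $s\ge c(|G_0|+\delta)$. At a slow history with $s\ge c\delta$,
$$|D\mathcal A(H)|\le\frac Cs\Big(\frac\delta s|H_0|+[H]\Big),\tag{7}$$
$$|D^2\mathcal A(H,H')|\le\frac C{s^2}\Big(\frac\delta s|H_0||H_0'|+[H]\|H'\|+\|H\|[H']\Big).\tag{8}$$

*Proof.* Let $\bar m$ and $\mathrm{Var}$ be the mean and variance of $G$ under the weights $\pi_k=(1-\rho)\rho^k$. Then
$$s^2=\bar m^2+\mathrm{Var}+\epsilon,\quad m=G_0+\sum_{k\ge1}\beta^k(G_k-G_{k-1}),\quad \mathrm{Var}=\tfrac12\sum_{k,l}\pi_k\pi_l(G_k-G_l)^2.\tag{9}$$
The formula for $m$ gives $\bar m$ when $\beta$ is replaced by $\rho$. For slow $G$, both means are $G_0+O(h)$ and $\mathrm{Var}=O(h^2)$. Monotone increments of modulus at least $\eta$ give $\mathrm{Var}\ge\eta^2S^2$. The lower bounds follow.

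Since $s$ is a Hilbert norm of $(G,\sqrt\epsilon)$, we have $\|Ds\|\le C$ and $\|D^2s\|\le C/s$. If $s\ge c\delta$, then $|m|\le Cs$, so $\|D\mathcal A\|\le C/s$ and $\|D^2\mathcal A\|\le C/s^2$.

In the constant direction $\mathbf 1$, the first two derivatives are
$$\frac U{s^3}\quad\text{and}\quad-\frac{m-\bar m}{s^3}-\frac{3\bar mU}{s^5},\qquad U=\mathrm{Var}+\epsilon-(m-\bar m)\bar m=O(\delta s).$$
These are $O(\delta/s^2)$ and $O(\delta/s^3)$. Splitting $H$ into $H_0\mathbf 1$ and a remainder of norm $[H]$, and likewise $H'$, proves (7) and (8). ∎

**Lemma A.2.** Let $(a,b)$ range over a compact admissible set. As functions of $(g,h,\sqrt\epsilon)$, both $\sigma$ and $\Theta$ are smooth off the origin and positively homogeneous of degree zero. Each derivative of positive order in $(g,a,b)$, with $l$ derivatives in $g$, is $O(\delta(|g|+\delta)^{-l-1})$. Moreover
$$\Theta-\sigma=h\Theta_1,\qquad \Theta-\Theta|_{\lambda=0}=h^2\Theta_2,\tag{10}$$
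where $\Theta_j$ is smooth off the origin and homogeneous of degree $-j$. Finally, $a-b\Theta$ has the sign of $a$ and modulus in $[c,C]$.

*Proof.* Since $|a-b\sigma|\ge c$, the denominator of $\Theta$ is at least $c(|g|+\delta)$. This gives smoothness, and homogeneity is immediate. On the axis $h=\epsilon=0$, both functions equal $\operatorname{sign}g$. The derivatives in question therefore vanish there, and homogeneity gives the stated bound.

The first identity in (10) holds because $\Theta=\sigma$ at $h=0$. The second follows by integrating $\partial_\lambda\Theta$. Cauchy–Schwarz gives
$$\Psi_\lambda(g,p)^2\le1+\frac{(R-B)^2p^2}{S^2p^2+\lambda}\le1+\frac{(R-B)^2}{S^2}.\tag{11}$$
The last assertion now follows from (4). ∎

**Lemma A.3.** For a sequence $u_n$, put $d_n=|u_{n+1}-u_n|$ and $E_n=\sup_{m\le n}|u_m|<\infty$. Suppose that, for $n_0\le n<n_1$,
$$d_n\le\alpha_nE_n+\gamma_n\sum_{k\ge1}q^kd_{n-k}+r_n,$$
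with nonnegative coefficients and $\sum(\alpha_n+\gamma_n^2)\le C_0$. Then $E_{n_1}\le C(E_{n_0}+\sum r_n)$, where $C$ depends only on $C_0$ and $q$.

*Proof.* Let $D_n=E_{n_0}+\sum_{n_0\le m<n}d_m$, so that $E_n\le D_n$. Use $\gamma_n\le\eta+\gamma_n^2/\eta$ with $\eta=(1-q)/2$. After summation, the terms with coefficient $\eta$ contribute at most $\frac12D_n+CE_{n_0}$. In the other terms use $d_{m-k}\le2E_m$. This gives
$$D_n\le C\Big(E_{n_0}+\sum r_m\Big)+C\sum_{n_0\le m<n}(\alpha_m+\gamma_m^2)D_m.$$
Apply the discrete Gronwall inequality. ∎

### A.2 Proof of Proposition 3.2

Put $\omega(t)=|t|+\delta$ and $\omega_n=\omega(t_n)$. The ratio $\omega_{n-k}/\omega_n$ lies between $(k+1)^{-1}$ and $k+1$. Such polynomial factors are absorbed by the weights $q^k$ throughout. Also $\sum_nh\delta/\omega_n^2\le C$.

**Lemma A.4.** Proposition 3.2 holds. Moreover, $w_n=\zeta_n-\zeta^0(t_n)$, $\xi=\zeta^J-\zeta^0$ and $\hat G=(g_{n-k})_k$ satisfy
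$$|w_n|+|\xi(t)|\le\frac{Ch^2}\delta,\qquad |w_{n+1}-w_n|\le\frac{Ch^3}{\omega_n^2},\qquad s(\hat G)\ge c\omega_n.$$
For $t_n\ge0$, also $|w_n-\xi(t_n)|\le Ch^2/\omega_n$.

*Proof.* By symmetry assume $a>0$.

*Defect of the scalar ODE.* Set $\bar g=at+b\zeta^0$, $\bar p=a-b\sigma(\bar g)$ and $\bar X=\Theta(\bar g)$. Lemma A.2 gives
$$c\le\bar g'\le C,\qquad|\bar g''|\le C/\omega,\qquad|\bar X''|\le C/\omega^2,\qquad|\bar p-\bar g'|\le Ch/\omega.$$
With $t_*=t_n+h/2$, define
$$\bar G_k=\bar g(t_{n-k}),\qquad \bar Y_k=\bar g(t_*)-(k+\tfrac12)h\bar p(t_*).$$
Taylor's formula gives $\|\bar G-\bar Y\|\le Ch^2/\omega_n$. Both histories decrease in $k$ with increments comparable to $h$, so $s\ge c\omega_n$ on the segment between them. By (2), (7), (10) and the midpoint rule,
$$|\zeta^0(t_{n+1})-\zeta^0(t_n)+h\mathcal A(\bar G)|\le Ch^3/\omega_n^2.$$
Consequently, whenever $\hat G$ is slow and $s\ge c\omega_n$ on the segment from $\bar G$ to $\hat G$, the increments $d_n=|w_{n+1}-w_n|$ satisfy
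$$d_n\le\frac{Ch\delta}{\omega_n^2}\sup_{m\le n}|w_m|+\frac{Ch}{\omega_n}\sum_{k\ge1}q^kd_{n-k}+\frac{Ch^3}{\omega_n^2}.\tag{12}$$

*Approach to the crossing.* Set $w_n=0$ for $n\le-M$ and run (6) from that index. All estimates below are uniform in large $M$.

Choose a large constant $N_0$. If $\omega_n\ge N_0h$ and $|w_m|\le h$ for all $m\le n$, the segment condition holds, with constants independent of $N_0$. While all preceding $\omega_m$ are at least $N_0h$, Lemma A.3 gives
$$|w_{n+1}|\le C\sum_{m\le n}h^3/\omega_m^2\le Ch/N_0\le h.$$
Thus (12) holds before the first index $n_0$ with $\omega_{n_0}<N_0h$. If there is no such index, it holds throughout.

*Passage.* Suppose $n_0$ exists, and write $s_n=s(\hat G)$ and $u_n=\mathcal A(\hat G)$. Then $\delta+|t_{n_0}|+|g_{n_0}|\le Ch$, and $s_m\ge ch$ for $m<n_0$. We claim that
$$|u_n|\le C,\qquad g_{n_0+j}\ge chj-Ch\quad(j\ge0).\tag{13}$$

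First let $|\beta|>\rho$. If all earlier increments of $g$ lie in $[ah/2,3ah/2]$, then (9) gives $|m-\bar m|\le\frac32ahD$ and $\mathrm{Var}\ge(ahS/2)^2$. Hence $|u_n|\le\sqrt{1+9D^2/S^2}=\Lambda/2$, and the next increment $h(a-bu_n)$ lies in the same interval. The initial history has this property by (11), since $|R-B|\le D$. Induction proves (13).

Now let $|\beta|\le\rho$. Since $\beta^2<\rho$, Cauchy–Schwarz gives $|u_n|\le C$. We follow the logarithmic telescoping argument of Xie and Li. Put $\mu_k=(1-|\beta|)|\beta|^k$ and $\chi=(\rho-|\beta|)/(1-\rho)\ge0$. Jensen's inequality and the recursion $s_n^2=\rho s_{n-1}^2+(1-\rho)(g_n^2+\epsilon)$ give
$$\frac{u_n^2}{\Lambda^2}\le\frac{\sum_k\mu_k(g_{n-k}^2+\epsilon)}{s_n^2}=1+\chi\sum_k\mu_k\Big(1-\frac{s_{n-1-k}^2}{s_n^2}\Big)\le1+2\chi\sum_k\mu_k\log\frac{s_n}{s_{n-1-k}}.$$
As $s_{m+j}\le s_m+Chj$,
$$\sum_{n=n_0}^{n_0+j-1}\log\frac{s_n}{s_{n-1-k}}=\sum_{l=1}^{k+1}\log\frac{s_{n_0+j-l}}{s_{n_0-l}}\le(k+1)\log(1+Cj).$$
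Cauchy–Schwarz now bounds the sum of these $j$ values $|u_n|$ by $\Lambda j+C\log(1+j)$. Therefore
$$g_{n_0+j}-g_{n_0}\ge h\big((a-\Lambda|b|)j-C\log(1+j)\big),$$
which proves (13).

By (13) and $s\ge|G_0|-Ch$, the segment condition holds again after a bounded number of steps, and from then on. During the intervening steps $\omega_n\le Ch$ and $d_n\le Ch$, so (12) holds with a larger constant. The inequality $s_n\ge\sqrt\rho\,s_{n-1}$ gives $s_n\ge c\omega_n$ there too.

*Conclusion.* Lemma A.3 and (12) give $|w_n|\le Ch^2/\delta$. Substituting $d_m\le Ch$ into (12) gives $d_n\le Ch^2/\omega_n$. Substituting once more gives $d_n\le Ch^3/\omega_n^2$. In particular, $|w_n|\le Ch^2/\omega_n$ for $t_n\le0$.

A diagonal limit as $M\to\infty$ solves (6), by dominated convergence, and retains these bounds. For uniqueness, the difference of two solutions with the prescribed asymptotics satisfies (12) without its last term at all sufficiently negative indices. Applying Lemma A.3 with its starting index tending to $-\infty$ shows that they agree there, and hence everywhere.

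The limit $w_\infty$ exists, and $|w_n-w_\infty|\le Ch^2/\omega_n$ for $t_n\ge0$. With $g^\kappa=at+b\zeta^\kappa$, the variational equation of (5) gives
$$\partial_\kappa\zeta^\kappa(t)=\dot g^\kappa(t)/\dot g^\kappa(0)\in[c,C].$$
This ratio converges as $t\to\infty$. Thus $\kappa\mapsto\lim_{t\to\infty}(\zeta^\kappa-\zeta^0)$ is a bi-Lipschitz bijection of $\mathbb R$ fixing $0$. It takes the value $w_\infty$ at a unique $J$, and $|J|+|\xi|\le Ch^2/\delta$.

Finally, Lemma A.2 gives $|\dot\xi|\le C|\xi|\delta/\omega^2\le Ch^2/\omega^2$. Integrating from $t_n$ to $\infty$ proves the last bound. ∎

### A.3 Proof of Theorem 3.3

Choose a small ball around each crossing point of $\bar z$, and let $i$ be its vanishing coordinate. For small $\delta$, in this ball we have $|F_j|\ge c$ for $j\ne i$, and $(a_i,b_i)$ lies in a compact admissible set. For $j\ne i$, the difference $V_j-\sigma(F_j)$ is $h$ times a smooth function of $(F_j,p_j,h,\sqrt\epsilon)$. With $r=|F_i|+\delta$, Lemma A.2 then gives
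$$|\nabla V_j|\le C(\delta+h\delta/r^2)\quad(j\ne i),\qquad |DV|\le C(1+\delta/r^2).\tag{14}$$
Along (3), the derivative $\dot F_i=a_i-b_iV_i+O(h)$ has a fixed sign and modulus at least $c$ in the ball.

**Lemma A.5.** As $\delta\to0$, both $z$ and $z^\circ$ converge uniformly to $\bar z$. The hybrid solution has exactly one jump near each $\tau_k$ and no others, and $|z-z^\circ|\le C\sum_k|J_k|$.

*Proof.* For fixed $\eta>0$ and small $\delta$, a solution passing through a ball spends time $O(\eta)$ in $\{|F_i|\le\eta\}$. Elsewhere near $\bar z$, the field $V$ converges uniformly to $\operatorname{sign}F$. The velocity is bounded and the jumps are $O(h)$. Induction over the crossings, letting $\delta\to0$ and then $\eta\to0$, proves convergence. After a jump, $F_i$ can vanish again in that passage only within time $O(h)$, so there is one jump per crossing.

Between jumps, $z-z^\circ$ solves a linear equation with matrix $-\int_0^1DV(z_\theta)\,d\theta$, where $z_\theta=\theta z+(1-\theta)z^\circ$. The two solutions are uniformly close, so near a crossing $F_i(z_\theta)$ is also monotone with speed at least $c$ on each side of the jump. By (14), $\int_0^T|DV(z_\theta)|\,dt\le C$. Gronwall's inequality finishes the proof. ∎

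Fix a jump and shift its time to $0$. Let $z^-$ and $z^+$ be the smooth solutions of (3) through the states before and after it. We work on $|t|\le2\ell$, for a small fixed $\ell$, and use the notation of Section A.2 for this jump. Put $g=F_i(z^-)$ and $X=V_i(z^-)$. Both $g$ and $\bar g$ have the sign of $at$ and modulus comparable to $|t|$.

Write $\varphi=O_l(\omega^m)$ if $|\varphi^{(r)}|\le C\omega^{m-r}$ for $0\le r\le l$.

**Lemma A.6.** We have $g-\bar g=O_2(\omega^2)$ and $X-\bar X=O_2(\omega)$. For $0\le t\le2\ell$,
$$|z^+-z^--\xi e_i|\le Ch^2\log(1/\delta).\tag{15}$$

*Proof.* By (14), $z^--z^-(0)=O_2(\omega)$. Along $z^-$, the differences $a_i-a$ and $b_i-b$ are therefore $O_2(\omega)$. Also $p=O_2(1)$, and $V_j-\sigma(F_j)=hO_2(1)$ for $j\ne i$. Hence
$$(g-\bar g)'=-b(X-\bar X)+O_2(\omega).\tag{16}$$
Integrate the differential of $\Theta$ along the segment from $(\bar g,a,b)$ to $(g,a_i,b_i)$. By Lemma A.2,
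$$X-\bar X=(g-\bar g)I+O_2(\omega),\qquad I=O_2(\omega^{-1}),\quad |I|\le C\delta/\omega^2.\tag{17}$$
Gronwall's inequality gives $g-\bar g=O(\omega^2)$. Alternating (17) and (16) gives the claimed derivative bounds.

For (15), insert $z^-+\xi e_i$ into (3). By (14), its defect in a coordinate $j\ne i$ is at most $C|\xi|(\delta+h\delta/\omega^2)\le Ch^2/\omega$. In coordinate $i$ the defect is
$$\xi\int_0^1\big[\partial_iV_i(z^-+\theta\xi e_i)-b\,\Theta_g(\bar g+\theta b\xi;a,b)\big]\,d\theta.$$
Here $\partial_iV_i=b_i\Theta_g+\Theta_a\partial_ia_i+\Theta_b\partial_ib_i$, and the last two terms are $O(\delta/\omega)$. The two $g$-arguments differ by $O(\omega^2)$ and the coefficients by $O(\omega)$. Lemma A.2 thus bounds the bracket by $C\delta/\omega$, so this defect is also $O(h^2/\omega)$.

The curve $z^-+\xi e_i$ agrees with $z^+$ at $0$. While they remain within $h$, (14) and Gronwall's inequality give (15). Since that bound is $o(h)$, it holds on the whole interval. ∎

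Define the corrected samples $\tilde z_n=z^-(t_n)+w_ne_i$ and their histories $\tilde G^j=(F_j(\tilde z_{n-k}))_k$. Entries with $kh>\ell/2$ may be filled in by any slow continuation. They contribute $O(h^{10})$ to every norm below, for small $h$, and will be ignored.

**Lemma A.7.** If $\ell$ and $\delta_0$ are small, then for $|t_n|\le\ell$ we have $s(\tilde G^i)\ge c\omega_n$, $s(\tilde G^j)\ge c$ for $j\ne i$, and
$$|(\tilde z_{n+1}-\tilde z_n)_j+h\mathcal A(\tilde G^j)|\le Ch^3/\omega_n\quad\text{for every }j.$$

*Proof.* Write $\omega=\omega_n$. Let $Y^j_k=F_j-(k+\frac12)hp_j$, evaluated at $z^-(t_*)$.

*Coordinates $j\ne i$.* Along $z^-$, both $\ddot F_j$ and $\ddot V_j$ are $O(1/\omega)$. By (10), $p_j-\dot F_j=(DF(V-\sigma(F)))_j=O(h/\omega)$. Taylor's formula and Lemma A.4 show that $H=\tilde G^j-Y^j$ satisfies $|H_0|\le Ch^2/\delta$ and $[H]\le Ch^2/\omega$. Since $s\ge c$ on the segment, (2) and (7) give
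$$\mathcal A(\tilde G^j)=V_j(z^-(t_*))+O(h^2/\omega).$$
The midpoint rule proves the assertion.

*Coordinate $i$.* Drop the superscript. By (5) and (6), the defect equals
$$h\big(\mathcal A(\tilde G)-\mathcal A(\hat G)\big)-\int_{t_n}^{t_{n+1}}(X-\bar X)\,dt.\tag{18}$$
Define $Z,W,E$ by
$$Y=\bar Y+Z,\qquad\hat G=\bar Y+W,\qquad\tilde G=\bar Y+Z+W+E.$$
We claim that
$$\begin{aligned}|Z_0|&\le C\omega^2,&[Z]&\le Ch\omega,\\ |W_0|&\le Ch^2/\delta,&[W]&\le Ch^2/\omega,\\ |E_0|&\le Ch^2\omega/\delta,&[E]&\le Ch^2.\end{aligned}\tag{19}$$

By Lemma A.6, a smooth function homogeneous of degree $-j$ changes by $O(\omega^{1-j})$ between $(g;a_i,b_i)$ and $(\bar g;a,b)$. In particular $p_i-\bar p=O(\omega)$, which gives the bounds on $Z$. Those on $W=\bar G-\bar Y+(bw_{n-k})_k$ follow from Section A.2.

For $E$, let $G_k=g(t_{n-k})$ and $\tilde b_m=\int_0^1b_i(z^-(t_m)+\theta w_me_i)\,d\theta$. Then
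$$E=\big[(G-Y)-(\bar G-\bar Y)\big]+\big((\tilde b_{n-k}-b)w_{n-k}\big)_k.$$
We have $p_i-g'=hb_i\Theta_1(g;a_i,b_i)+O(h)$ and $\bar p-\bar g'=hb\Theta_1(\bar g;a,b)$. These differ by $O(h)$. Since also $(g-\bar g)''=O(1)$, Taylor's formula bounds the norm of the bracket by $Ch^2$. For the other term, use $|\tilde b_m-b|\le C\omega_m$, $|\tilde b_{m+1}-\tilde b_m|\le Ch$ and Lemma A.4. This proves (19).

In particular $\|\tilde G-\hat G\|\le C\omega^2$. For small $\ell$ and $\delta_0$, it follows that $s\ge c\omega$ on the segment between these histories.

Fix a large constant $N_1$. If $\omega\le N_1h$, then (7) and Lemma A.6 bound (18) by $Ch\omega\le Ch^3/\omega$.

If $\omega>N_1h$, consider the histories $\bar Y+\theta_1Z+\theta_2W+\theta_3E$ with $\theta_r\in[0,1]$. They are slow and lie within $C(h+\omega^2)$ of $\bar Y$, so they satisfy $s\ge c\omega$. By (7) and (19), removing $E$ changes $\mathcal A(\tilde G)$ by $O(h^2/\omega)$. By (8) and (19),
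$$|\mathcal A(\bar Y+Z+W)-\mathcal A(\bar Y+W)-\mathcal A(\bar Y+Z)+\mathcal A(\bar Y)|\le Ch^2/\omega.$$
Therefore
$$\mathcal A(\tilde G)-\mathcal A(\hat G)=\mathcal A(Y)-\mathcal A(\bar Y)+O(h^2/\omega)=(X-\bar X)(t_*)+O(h^2/\omega).$$
The last equality uses (2) and (10), since the two values of $\Theta_2$ differ by $O(1/\omega)$. Finally, $(X-\bar X)''=O(1/\omega)$, so the midpoint rule bounds (18) by $Ch^3/\omega$. ∎

*Proof of Theorem 3.3.* Put $L=\log(1/\delta)$, and extend the iterates by $z_n=z_0$ for $n<0$. Divide $[0,T]$ into the windows of radius $\ell$ around the jumps and the remaining outer intervals. In a window use the corrected samples above. On an outer interval use $\tilde z_n=z(nh)$ and set $\omega_n=1$.

In each case, also use the same formula for the preceding $\ell/2$ time units. For earlier or negative indices, set $\tilde z_n=z_n$. We prove by induction over the intervals that
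$$|z_n-\tilde z_n|\le Ch^2L.\tag{20}$$
On the overlaps, consecutive comparison sequences differ by $O(h^2L)$. Before a crossing this follows from $w_n=O(h^2/\omega_n)$. After it, it follows from (15) and the last bound of Lemma A.4. Thus the initial error on each interval is $O(h^2L)$.

On outer intervals, the argument for $j\ne i$ in Lemma A.7, with $w=0$, gives a defect $O(h^3)$ in every coordinate. The constant extension at negative times adds $O(h^2(n+1)q^n)$.

Assume for now that the errors up to step $n$ are at most $h^{3/2}$. The true histories are then slow, and the lower bounds on $s$ persist on the segments joining them to the comparison histories.

We next account for bias correction. The corrected first moment differs from $m(G)$ by
$$\frac{\beta^{n+1}}{1-\beta^{n+1}}\big(m(G)-F_j(z_0)\big)=O(nhq^n).$$
The second moment obeys the same bound. For a fixed initial time interval, $s\ge c$. Afterwards $s\ge ch$ and these differences are exponentially small in $1/h$. The update is therefore well defined, and bias correction contributes a total defect $O(h^2)$.

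Let $u_n=z_n-\tilde z_n$, with $d_n,E_n$ as in Lemma A.3. The differences $\varphi_m=F(z_m)-F(\tilde z_m)$ satisfy
$$|\varphi_n|\le CE_n,\qquad|\varphi_{m+1}-\varphi_m|\le C(d_m+hE_n)\quad(m<n).$$
Hence (7) and Lemma A.7 give
$$d_n\le Ch\Big(1+\frac\delta{\omega_n^2}\Big)E_n+\frac{Ch}{\omega_n}\sum_{k\ge1}q^kd_{n-k}+r_n,\qquad\sum_nr_n\le Ch^2L.$$
Lemma A.3 yields (20) at the next step. Since $L\le\log(1/h)$, the bound is below $h^{3/2}$ for small $\delta_0$, which closes the induction.

In a window, Lemma A.4 and (15) give $|\tilde z_n-z(nh)|\le Ch^2(L+1/\omega_n)$. This proves assertion 1. Assertion 2 follows from Lemma A.5 and Proposition 3.2.

If $\epsilon\ge\epsilon_0$, then $s\ge\sqrt{\epsilon_0}$ always, and $z^\circ$ is bounded by (11). The same argument applies with $[0,T]$ as a single outer interval and total defect $O(h^2)$. ∎

### A.4 Proof of Proposition 3.5

Let $\phi(u)=(u+R-B)/\sqrt{u^2+\nu^2}$, so that $\Theta(at)=\operatorname{sign}(a)\phi(t/h-R)$. For $b=0$ the history in (6) is linear, and $\zeta^\kappa=\zeta^0+\kappa$. By (2) and integration by parts,
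$$\frac J{h\operatorname{sign}a}=\sum_{n\in\mathbb Z}\Big[\int_{n-\theta-1/2}^{n-\theta+1/2}\phi-\phi(n-\theta)\Big]=\int_{\mathbb R}\phi'(u)\big(\tfrac12-\{u+\theta\}\big)\,du,$$
where $\{\cdot\}$ is the fractional part. The function $\phi'(u)=(\nu^2+(B-R)u)(u^2+\nu^2)^{-3/2}$ is integrable. Insert the boundedly convergent series $\frac12-\{u\}=\sum_{m\ge1}\sin(2\pi mu)/(\pi m)$, and use the standard integrals, for $k>0$,
$$\int_{\mathbb R}\frac{\cos ku\,du}{(u^2+\nu^2)^{3/2}}=\frac{2k}\nu K_1(k\nu),\qquad\int_{\mathbb R}\frac{u\sin ku\,du}{(u^2+\nu^2)^{3/2}}=2kK_0(k\nu).$$
This gives the stated series. ∎

## B Additional Materials for Section 4

### B.1 Proof of Proposition 4.1

We use the flux argument familiar from billiards (Cornfeld et al., 1982). The hyperplanes $\{F_i=0\}$ are distinct, and the sign flow has constant velocity in each cell. At a point on exactly one hyperplane, the normal velocity is nonzero by hypothesis. It is the same on both sides because $\partial_iF_i=0$.

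The map $\Pi$ from one crossing to the next is therefore injective and is piecewise a parallel projection. It preserves the flux measure $\mu$, namely surface area times normal speed. This measure is finite on bounded sets.

Initial points that reach an intersection of two hyperplanes after finitely many crossings lie in countably many hyperplanes. They form a null set.

Let $\mathcal Z_r$ be the set of crossing points whose forward orbits have infinitely many crossings in finite time and stay in the ball of radius $r$. Then $\Pi(\mathcal Z_r)\subset\mathcal Z_r$, and the two sets have equal finite measure. The flight time $\vartheta$ is positive and bounded on $\mathcal Z_r$, and $\vartheta\circ\Pi^k\to0$ there. Thus
$$\int_{\mathcal Z_r}\vartheta\,d\mu=\int_{\mathcal Z_r}\vartheta\circ\Pi^k\,d\mu\longrightarrow0,$$
so $\mu(\mathcal Z_r)=0$. Initial points whose first crossing lies in $\bigcup_{r\in\mathbb N}\mathcal Z_r$ also form a null set. Every other point off the hyperplanes has simple, transversal crossings at a locally finite set of times. ∎

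### B.2 Proof of Corollary 4.2

By Theorem 3.3 we may replace $z_n$ by $z^\circ(T)$ at a cost $O(h)$. Put $H=\sum_j\sqrt{F_j^2+\delta^2}$. At both endpoints, $H=\|F\|_{1,\epsilon}+O(h^2)$. Since $DF$ is skew-symmetric, $p\cdot\sigma(F)=0$, and along $z^\circ$
$$\dot H=-p\cdot V=-p\cdot(V-\sigma(F)).$$
Coordinates bounded away from zero contribute $O(h)$.

For the crossing coordinate, $p_i=a_i$, and $\Theta_1=(R-B)a_i/|g|$ on the axis $h=\epsilon=0$. Homogeneity therefore gives
$$V_i-\sigma(F_i)=\frac{(R-B)ha_i}{\sqrt{F_i^2+\delta^2}}+O\Big(\frac{h\delta}{F_i^2+\delta^2}\Big).$$
Near the $k$-th crossing, both $a_i$ and $\dot F_i$ equal $a^{(k)}+O(\delta)$. Changing variables from $t$ to $F_i$ shows that this crossing contributes $2(B-R)h|a^{(k)}|\log(1/\delta)+O(h)$. Sum over $k$. ∎

### B.3 Proof of Corollary 4.3

The sign flow runs from $(2,-1)$ through $(3,0)$ to $(2,1)$. It has one crossing, with $a^{(1)}=1$. By Corollary 4.2, the last iterate satisfies
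$$|x_n|+|y_n|=3+\mathcal Kh\log(1/\delta)+O(h).\tag{21}$$
SignGDA-flow conserves $\|F\|_{1,\epsilon}$, which proves its lower bound.

Equation (1) reads
$$\dot x=-\sigma_\epsilon(y)+hM(y)\sigma_\epsilon(x),\qquad\dot y=\sigma_\epsilon(x)+hM(x)\sigma_\epsilon(y).$$
While $x\ge1$, we have $\dot y=1+O(h)$ and hence $y=t-1+O(h)$. Also $h\int_{-2}^2|M|\le Ch\log(1/\epsilon)\le\frac12$ if $c$ is small. Changing variables from $t$ to $y$ gives
$$x(t)=3-|y(t)|+h\int_{-1}^{y(t)}M(u)\,du+O(h).$$
This keeps $x$ above $1$ throughout $[0,2]$. At time $h\lfloor2/h\rfloor$, integrating $M$ yields
$$|x|+|y|=3+\mathcal Kh\log(1/\sqrt\epsilon)+O(h).$$
Subtract this from (21) and apply the triangle inequality. ∎
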